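# LOWER BOUNDS FOR THE EXACT FEASIBILITY OF BLOCK HANKEL AND BLOCK TOEPLITZ MATRIX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of an optimization problem over $m\times m$ positive pseudopolynomial matrices with $q$ linear constraints involves a block Hankel or block Toeplitz inequality with $n+1$ block rows. For $4\le q\le(2n+1)m^2$, deciding its feasibility by rational operations and comparisons on real numbers is shown to require $\Omega\big(q^2m^2(n+1)\log(2+(n+1)m/q)\big)$ operations in the worst case. This exceeds the size of the data by a factor of order at least $q$. The bound also holds for randomized algorithms, and under a sufficiently small feasibility margin depending on the dimensions. For scalar Toeplitz inequalities and for unstructured semidefinite programs, suitable values of $q$ give the power $3/2$ of the input size.

**Key words.** semidefinite programming, positive polynomials, Toeplitz matrices, Hankel matrices, algebraic computation trees, lower bounds

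**AMS subject classifications.** 68Q17, 65Y20, 90C22, 14P10

## 1. Introduction.

The subject of this paper is the arithmetic cost of optimizing over $m\times m$ pseudopolynomial matrices that are nonnegative on the real axis, the imaginary axis, or the unit circle. Extending work of Nesterov [11], Genin, Hachez, Nesterov, and Van Dooren [8] reduce such a problem, with $2n+1$ matrix coefficients and $q$ linear constraints, to a structured matrix inequality in $q$ variables. Their scheme reaches accuracy $\epsilon$ in $O(\sqrt{nm}\log\frac1\epsilon)$ Newton steps, each costing

$$O(qm^3n\log^2n+q^2m^2n+q^3) \tag{1.1}$$

operations. The middle term comes from assembling the Hessian. It dominates when $m\log^2n\le q\le(2n+1)m^2$, and it is about $q$ times the size of the data.

The question addressed here is how far this cost could be lowered by a method whose operation count does not depend on the accuracy. For $4\le q\le(2n+1)m^2$, it is proved that merely deciding feasibility, with $+,-,\times,\div$ and comparisons, takes at least

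$$c\,q^2m^2(n+1)\log\Big(2+\frac{(n+1)m}{q}\Big) \tag{1.2}$$

operations, where $c>0$ is an absolute constant. Thus no exact method of this kind can beat the order of the middle term of (1.1), whatever use it makes of displacement structure, fast matrix multiplication, changes of basis, or coin tosses. Nothing is claimed about computations of moderate accuracy.

Exact semidefinite feasibility lies in NP and in coNP over the reals [14]. It is solvable with polynomially many operations when the number of variables or the matrix order is fixed [13], and it is at least as hard as comparing numbers given by arithmetic circuits [15]. I know of no published unconditional lower bound that exceeds the input size by a polynomial factor. The algebraic degree of the problem can be exponential [12], but the usual degree argument yields only its logarithm, which is smaller than the input size.

The proof builds on classical ideas. Ben-Or [1] derived lower bounds from the number of connected components of the set to be recognized; see [7] for higher Betti numbers. The reduction of a decision problem to the cost of a polynomial vanishing on a hypersurface is found in [5] and, for randomized trees, in [4]. Grigoriev [9] bounded the cost of polynomials vanishing on many hyperplanes, and limits of cheap polynomials are standard in approximative complexity [3]. The new element is a hyperplane arrangement hidden in the Zariski closure of the feasibility boundary. A polynomial test cannot distinguish the smallest eigenvalue from the other eigenvalues. It must therefore vanish on many sheets that play no part in the optimization problem, and these sheets can be arranged into a very large grid.

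In section 2, the decision problem and the model of computation are defined. In section 3, two properties of block Hankel matrices are established. They are used in section 4 to build a family of test problems.

In section 5, any algorithm is shown to yield a cheap polynomial vanishing on the critical members of this family. In section 6, the cost of such a polynomial is bounded from below. The bound (1.2) is deduced in section 7.

## 2. The decision problem.

**2.1. Real axis.** For Hermitian $m\times m$ matrices $Q=[Q_0,\dots,Q_{2n}]$, let $H(Q)=[Q_{i+j}]_{i,j=0}^n$. An *instance* is a tuple $\mathcal D=(C,A_1,\dots,A_q)$ of such sequences. It is *feasible* if the dual constraint of [8, (6.5)],

$$H\Big(C-\sum_{\ell=1}^q u_\ell A_\ell\Big)\succeq0, \tag{2.1}$$

has a solution $u\in\mathbb R^q$. Its *margin* is

$$\gamma(\mathcal D)=\sup_u\ \lambda_{\min}H\Big(C-\sum_{\ell=1}^q u_\ell A_\ell\Big).$$

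A positive margin implies feasibility, and a negative one implies infeasibility.

If $H(A_0)\succ0$, then $\gamma$ has the same sign as

$$\sup\Big\{u_0: H\Big(C-\sum_{\ell=0}^q u_\ell A_\ell\Big)\succeq0\Big\}.$$

A lower bound for finding the sign of $\gamma$ therefore also applies to finding the sign of the optimal value in [8], with $q+1$ constraints.

**2.2. Other contours and bases.** Let $\pi(x)=[1,x,\dots,x^n]^T$. The matrices $H(Q)$ form the real span of the matrices $\pi(x)\pi(x)^*\otimes W$, with $x$ real and $W$ Hermitian. The Hermitian block Toeplitz matrices are obtained in the same way from the points of the unit circle.

For $\zeta=(1+\mathrm ix)/(1-\mathrm ix)$, the vector $(1-\mathrm ix)^n\pi(\zeta)$ is the image of $\pi(x)$ under a fixed invertible matrix. The two spaces are therefore congruent. The imaginary axis and Chebyshev formulations of [8] also differ from (2.1) by a linear change of data and a fixed congruence.

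These transformations change norms and margins by factors bounded in terms of $n$ and $m$, and they cost nothing in the model below. It is thus enough to treat the real axis. Only real symmetric data will be needed there.

**2.3. Computation trees.** In a *computation tree*, an operand is either an earlier result or an arbitrary real affine function of the input. Each internal node applies one of $+,-,\times,\div$ to two operands, or branches three ways on the sign of an operand. Each leaf carries an answer. A run that divides by zero gives no answer. The *height* is the largest number of internal nodes on a path. Root extraction is not allowed.

A *randomized tree* is a probability distribution on finitely many trees. Its height is the largest of their heights.

**Definition 2.1.** *Let $\delta>0$. A randomized tree is $\delta$-correct if it returns the sign of $\gamma(\mathcal D)$ with probability at least $2/3$ on every real instance with Euclidean norm $\|\mathcal D\|\le1$ and $|\gamma(\mathcal D)|\ge\delta$.*

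An exact feasibility test is $\delta$-correct for every $\delta$.

## 3. Spaces of block Hankel matrices.

**3.1. Lagrange form.** For $h,p\ge1$, let $\ell(x)\in\mathbb R^h$ be the vector of Lagrange polynomials for the nodes $1,\dots,h$. Define

$$\mathcal L(h,p)=\operatorname{span}\{\rho\rho^T:\ \rho=\ell(x)\otimes v,\ x\in\mathbb R,\ v\in\mathbb R^p\}.$$

This is a congruent copy of the space of real block Hankel matrices with $h$ block rows and symmetric blocks of order $p$. Taking $x$ to be a node shows that it contains every symmetric block diagonal matrix with blocks of order $p$, including the identity. The space $\mathcal L(1,p)$ consists of all real symmetric matrices of order $p$.

**Lemma 3.1.** *The determinant, as a polynomial on $\mathcal L(h,p)$, is irreducible over $\mathbb C$.*

*Proof.* Let $N=hp$ and substitute $S=\sum_{\alpha=1}^Nw_\alpha\rho_\alpha\rho_\alpha^T$, where $\rho_\alpha=\ell(x_\alpha)\otimes v_\alpha$. This gives the nonzero polynomial

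$$\det S=\det[\rho_1,\dots,\rho_N]^2\,w_1\cdots w_N .$$

A nonconstant factor $F$ of the determinant is homogeneous. By unique factorization,

$$F(S)=\phi(x,v)\prod_{\alpha\in J}w_\alpha,\qquad \phi\neq0,\quad |J|=\deg F.$$

The left-hand side is invariant under permutations of the triples $(w_\alpha,x_\alpha,v_\alpha)$. Hence $J=\{1,\dots,N\}$ and $\deg F=N$. ∎

**3.2. Direct sums.** One Hankel inequality can imitate several smaller ones as closely as desired, even when $m=1$.

**Lemma 3.2.** *Let $h_1+\dots+h_t=n+1$. For $\eta>0$, there are invertible matrices $R_\eta$ and linear maps $L_\eta$ from $\bigoplus_i\mathcal L(h_i,m)$ to the real matrices $H(Q)$ such that, for every $S$,*

$$R_\eta L_\eta(S)R_\eta^T\to S\quad\text{as }\eta\to0.$$

*Proof.* Let $\ell^{(i)}$ be the Lagrange vector of the $i$th summand. For $1\le\alpha\le h_i$, Hermite interpolation gives a polynomial $g_{i\alpha}$ of degree at most $n$ with

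$$g_{i\alpha}(x)\equiv\eta^{h_i-1}\ell^{(i)}_\alpha\big((x-i)/\eta\big)\pmod{(x-i)^{h_i}}$$

and $g_{i\alpha}\equiv0\pmod{(x-j)^{h_j}}$ for $j\ne i$. These $n+1$ polynomials form a basis. Their interpolation data, and hence their coefficients, stay bounded as $\eta\to0$.

For fixed $x$, Taylor's formula shows that $\eta^{1-h_j}g_{i\alpha}(j+\eta x)$ tends to $\ell^{(i)}_\alpha(x)$ if $j=i$, and to zero otherwise.

Let $R_\eta$ be the matrix whose rows are the coefficient vectors of the $g_{i\alpha}$, tensored with $I_m$. To a vector $\rho=\ell^{(j)}(x)\otimes v$ placed in the $j$th summand, associate

$$\tilde\rho=\eta^{1-h_j}\pi(j+\eta x)\otimes v.$$

Then $R_\eta\tilde\rho\to\rho$. Choose in each summand a basis of matrices $\rho\rho^T$, and set $L_\eta(\rho\rho^T)=\tilde\rho\tilde\rho^T$ on this basis. ∎

A block diagonal pencil is said to *fit in $(h,p)$* if, after constant identity blocks are added, it takes its values in a space $\bigoplus_i\mathcal L(h_i,p)$ with $\sum_i h_i=h$.

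## 4. A family of test problems.

**4.1. Selectors.** The building blocks are small inequalities whose extreme solution has many real algebraic conjugates. Eigenvalues provide one kind. A second kind is needed when $q$ exceeds the matrix order.

**Lemma 4.1.** *Let $r\ge1$ and $k=r(r+1)/2$. There are an injective linear map $X:\mathbb R^k\to\mathbb R^{(2r-1)\times r}$ and a symmetric matrix $M$ such that the equation*

$$W(z):=X(z)^TX(z)=M$$

*has $2^k$ real solutions at which the Jacobian of $W$ is nonsingular. These solutions affinely span $\mathbb R^k$.*

*Proof.* Regard $z$ as a symmetric $r\times r$ matrix and let $\theta>0$. For $2\le l\le2r$, put

$$X_{l,i}=\theta^{(l-2i)^2}z_{i,l-i}\quad\text{if }1\le l-i\le r,$$

and $X_{l,i}=0$ otherwise. This map is injective. Since

$$(l-2i)^2+(l-2j)^2=2(i-j)^2+2(l-i-j)^2,$$

one has

$$\theta^{-2(i-j)^2}W(z)_{ij}=z_{ij}^2+\theta^2P_{ij}(z,\theta)$$

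with polynomials $P_{ij}$. Take $M_{ij}=\theta^{2(i-j)^2}$. At $\theta=0$, the rescaled equations are $z_{ij}^2=1$. Their $2^k$ solutions are nondegenerate and affinely spanning. By the implicit function theorem, they persist with these properties for a small fixed $\theta>0$. ∎

The number $2^k$ is the known degree of the corresponding Stiefel manifold [2]. The weights make all the solutions real.

A *selector* is a pencil in variables $z$, with a matrix parameter $a$, of one of the following two types.

*Type I.* The pencil is $a-zI$, with $z\in\mathbb R$ and $a\in\mathcal L(h',p')$. Its *roots* are the eigenvalues of $a$. Its *base parameter* is $\operatorname{diag}(1,\dots,h'p')$, and its *base roots* are $1,\dots,h'p'$.

*Type II.* The pencil is

$$\begin{bmatrix}a&X(z)^T\\X(z)&I\end{bmatrix},$$

of order $3r-1$, with $a$ symmetric. It is nonnegative definite exactly when $W(z)\preceq a$. Its roots are the real solutions of $W(z)=a$. Its base parameter is $M$, and its base roots are those of Lemma 4.1.

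In both cases, each base root continues analytically to a root for all $a$ near the base parameter.

**4.2. Banks.** A *bank* is a direct sum of selectors with separate variables and parameters. Let $k$ be its number of variables. Let $\mathcal Z\subset\mathbb R^k$ be the product of its sets of base roots, and put $\Delta=|\mathcal Z|$.

**Lemma 4.2.** *Let $N=hp$ and let $K\ge1$ be an integer. There is a bank fitting in $(h,p)$, with $\mathcal Z$ spanning $\mathbb R^k$, and with*

(a) *$k=K$ and $\Delta\ge\lfloor N/(2K)\rfloor^K$, if $K\le N/4$;*

(b) *$\min(K/2,hp^2/32)\le k\le K$ and $\Delta=2^k$, if $p\ge2$.*

*Proof.* For (a), use $K$ selectors of type I. If $K\le h$, take them in $\mathcal L(\lfloor h/K\rfloor,p)$. Otherwise take them in $\mathcal L(1,p')$ with $p'=\lfloor p/\lceil K/h\rceil\rfloor$, and put at most $\lceil K/h\rceil$ of them in each of $h$ blocks of order $p$. In both cases, each selector has order at least $\lfloor N/(2K)\rfloor\ge2$.

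For (b), let $r=\lfloor(p+1)/3\rfloor\ge p/4$ and $t=r(r+1)/2\ge p^2/32$. If $K\ge t$, use $\min(h,\lfloor K/t\rfloor)$ selectors of type II with this $r$. If $K<t$, use a single one whose number of variables is the largest triangular number not exceeding $K$. That number is at least $K/2$.

Each factor of $\mathcal Z$ is affinely spanning, and hence so is $\mathcal Z$. ∎

**4.3. The test pencil.** Fix $h$ and $p$ such that

$$5h\le n+1\ \text{ and }\ p=m,\qquad\text{or}\qquad h=1\ \text{ and }\ 5p\le m. \tag{4.1}$$

Fix also a bank from Lemma 4.2 with $s:=2k+2\le q$. The *test pencil* $F(y,z)$, in the variables $z\in\mathbb R^s$, is the direct sum of five parts:

- two selectors of type I in $\mathcal L(h,p)$, with variables $z_1$ and $z_2$;
- two copies of the bank, with variables $z'=(z_j)_{j\in J'}$ and $z''=(z_j)_{j\in J''}$;
- the pencil $Y(z)=Y_0+\sum_{j=1}^sz_jY_j$, with all $Y_j\in\mathcal L(h,p)$.

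The vector $y$ collects the parameters of all selectors and the matrices $Y_0,\dots,Y_s$. The coefficients of $F(y,\cdot)$ are affine in $y$. By (4.1), the test pencil fits in $(n+1,m)$.

Call $y$ *critical* if $\det Y(z)=0$ for some $z$ made of roots of the selectors. The critical parameters have a polynomial parametrization. Let $\mathcal X$ be the complex variety of tuples

$$\omega=(\bar z,\,Y_1,\dots,Y_s,\,S_0,\,(S_i)_i).$$

Here $\bar z\in\mathbb C^s$, the $Y_j$ and $S_0$ lie in the complexification of $\mathcal L(h,p)$, and there is one $S_i$ in the complexified parameter space of each selector of type I. The only equations are $\det S_0=0$ and $\det S_i=0$. By Lemma 3.1, $\mathcal X$ is a product of irreducible varieties, and so it is irreducible.

Writing $\bar z^{(i)}$ for the variables of the $i$th selector, define $y=\Psi(\omega)$ by

$$a_i=S_i+\bar z^{(i)}I\ \ \text{(type I)},\qquad a_i=W(\bar z^{(i)})\ \ \text{(type II)},\qquad Y_0=S_0-\sum_{j=1}^s\bar z_jY_j .$$

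The critical parameters are exactly the images of the real points of $\mathcal X$.

A pencil is *stably feasible* (*stably infeasible*) if all real symmetric pencils with nearby coefficients are feasible (infeasible). The next result shows that an open piece of the real locus of $\mathcal X$ is mapped into the true feasibility boundary.

**Lemma 4.3.** *There are a closed ball $\Omega$ in an analytic chart of the smooth real points of $\mathcal X$, and continuous maps $y_\nu^\pm$ on $\Omega$ tending to $\Psi$ as $\nu\to\infty$, such that $F(y_\nu^+(\omega),\cdot)$ is stably feasible and $F(y_\nu^-(\omega),\cdot)$ is stably infeasible for all $\omega\in\Omega$ and $\nu\ge1$.*

*Proof.* The center of $\Omega$ is chosen as follows. The matrices $S_0$ and $S_i$ have the form $\operatorname{diag}(0,1,\dots,1)$, and $\bar z$ consists of base roots. For $j\ge1$, take $Y_j=b_jI$. Here $b_j=1$ for each variable of type I, and the part of $b$ belonging to a selector of type II is the gradient of $\operatorname{tr}W$ at $\bar z^{(i)}$.

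This point is smooth, because the determinant has a nonzero derivative in the direction $I$ at a real symmetric matrix of corank one.

For real $\omega\in\mathcal X$ near the center, $S_0$ and the $S_i$ remain nonnegative definite of corank one. Let $g$ be a unit null vector of $S_0$, and now put $b_j=g^TY_jg$. Then

$$g^TY(z)g=b^T(z-\bar z). \tag{4.2}$$

If $\Omega$ is small, the components of $b$ of type I are positive. Since the Jacobian of $W$ is nonsingular, each part of $b$ of type II is the gradient at $\bar z^{(i)}$ of $\operatorname{tr}(\Lambda_iW)$ for some $\Lambda_i\succ0$. This function is convex.

The selector inequalities at $\Psi(\omega)$ state that $z^{(i)}\le\bar z^{(i)}$ for type I, and that $W(z^{(i)})\preceq W(\bar z^{(i)})$ for type II. They therefore imply

$$b^T(z-\bar z)\le0. \tag{4.3}$$

Obtain $y_\nu^+$ from $\Psi(\omega)$ by adding $I/\nu$ to $Y_0$ and to every $a_i$. The resulting pencil is positive definite at $\bar z$, and hence stably feasible.

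Obtain $y_\nu^-$ by subtracting $I/\nu$ from $Y_0$. The resulting pencil is infeasible by (4.2) and (4.3). Suppose it were a limit of feasible pencils. Their solutions would be unbounded, and normalization would give a vector $z\ne0$ at which the linear part of the pencil is nonnegative definite. The components of $z$ of type I would be nonpositive. Those of type II would vanish, since $X$ is injective. The last block would give $b^Tz\ge0$. Together these conditions force $z=0$, a contradiction. ∎

## 5. From trees to polynomials.

Consider the real polynomials computable without division and with at most $L$ multiplications, affine combinations being free. They have degree at most $2^L$. Let $\mathcal P_L$ be the set of their coefficientwise limits, in any given number of variables. This class is closed under limits, scalar multiples, and affine substitutions.

**Theorem 5.1.** *Suppose that, for every $\delta>0$, there is a $\delta$-correct randomized tree of height at most $T$ for the dimensions $(n,m,q)$. Then some nonzero $f\in\mathcal P_{3T}$ vanishes at all critical parameters.*

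*Proof.* Fix $\nu$. The pencils $F(y_\nu^\pm(\omega),\cdot)$, $\omega\in\Omega$, form two compact families, one stably feasible and one stably infeasible. Add the identity blocks and apply the map $L_\eta$ of Lemma 3.2 to the coefficients. For small $\eta$, the resulting block Hankel pencils keep these properties. By compactness, their margins are bounded away from zero.

Scale these pencils and append $q-s$ zero coefficients. One obtains an affine map $y\mapsto\mathcal D_\nu(y)$ and a number $\delta_\nu>0$ such that

$$\|\mathcal D_\nu(y_\nu^\pm(\omega))\|\le1,\qquad\pm\gamma\big(\mathcal D_\nu(y_\nu^\pm(\omega))\big)\ge\delta_\nu\qquad(\omega\in\Omega).$$

For each $\omega$, a $\delta_\nu$-correct randomized tree answers both instances correctly with probability at least $1/3$. Give $\Omega$ its normalized Lebesgue measure. By averaging, one deterministic tree of height at most $T$ answers both correctly for all $\omega$ in a set $\Omega_\nu$ of measure at least $1/3$.

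Run this tree on $\mathcal D_\nu(y)$, and represent each operand and result by a numerator and a denominator that are polynomials in $y$. One operation on fractions uses at most three multiplications, so all these polynomials belong to $\mathcal P_{3T}$. Their signs determine the run, and their number is at most some $B$ depending only on $T$.

Discard those that are identically zero, normalize the coefficient vectors of the others, and complete the list with the constant $1$. This gives polynomials $f_{\nu,1},\dots,f_{\nu,B}$ of norm one. Along a subsequence, they converge to nonzero polynomials $f_1,\dots,f_B\in\mathcal P_{3T}$.

The points lying in infinitely many sets $\Omega_\nu$ of this subsequence form a set of measure at least $1/3$. Let $\omega$ be such a point, and suppose that no $f_j$ vanishes at $\Psi(\omega)$. For large $\nu$, each $f_{\nu,j}$ then has the same sign at $y_\nu^+(\omega)$ and $y_\nu^-(\omega)$. The two runs follow the same path, which is impossible when $\omega\in\Omega_\nu$.

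Hence $(f_1\cdots f_B)\circ\Psi$ vanishes on a subset of $\Omega$ of positive measure. By analyticity, it vanishes on $\Omega$. A neighborhood of a smooth real point is Zariski dense in the irreducible variety $\mathcal X$, so the product vanishes on $\mathcal X$. By irreducibility, so does one of its factors. ∎

## 6. Polynomials vanishing at the critical parameters.

**6.1. Grids.** Milnor's theorem [10] implies that a subset of $\mathbb R^t$ defined by any number of polynomial equations of degree at most two has at most $2\cdot3^{t-1}$ connected components. Ben-Or's argument [1] then gives the following statement.

**Lemma 6.1.** *Let $f\in\mathcal P_L$ be a nonzero polynomial in $x_1,\dots,x_D$. Suppose that, for each $i$, it vanishes on $\Delta\ge2$ distinct hyperplanes of the form $x_i=\text{constant}$. Then*

$$L\ge D\,(\log_3(\Delta-1)-1).$$

*Proof.* The hyperplanes bound $(\Delta-1)^D$ disjoint open boxes. Choose $\kappa>0$ such that each box contains a point where $|f|>2\kappa$. Let $\tilde f$ be computable with $L$ multiplications and satisfy $|\tilde f-f|<\kappa$ on the closed boxes.

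The set $\{\tilde f^2=\kappa^2\}$ meets every box and none of their boundaries. It therefore has at least $(\Delta-1)^D$ components. Introducing one variable for each multiplication identifies it with a subset of $\mathbb R^{D+L}$ defined by equations of degree at most two. Hence $(\Delta-1)^D\le3^{D+L}$. ∎

**6.2. A point on many sheets.** Let us construct a pencil $G(z_1,z_2)$ in $\mathcal L(h,p)$ and a set $E\subset\{1,\dots,hp\}^2$ with three properties:

(i) for $e\in E$, the kernel of $G(e)$ is spanned by one unit vector $g_e$;

(ii) the linear forms $Y\mapsto g_e^TYg_e$, $e\in E$, are independent on $\mathcal L(h,p)$;

(iii) $|E|\ge hp^2/5$.

Denote the standard basis vectors by $\mathbf e_\alpha$. If $p=1$, take $G=\operatorname{diag}(\alpha-z_1)_{\alpha=1}^h$ and $E=\{(\alpha,1):1\le\alpha\le h\}$. The null vectors are the $\mathbf e_\alpha$, and the three properties are immediate.

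If $p\ge2$, split the indices $1,\dots,hp$ into $h$ consecutive blocks of length $p$. Set $\chi(\alpha)=1$ for the first $\lfloor p/2\rfloor$ indices of each block, and $\chi(\alpha)=2$ for the others. With $\mathbf 1\in\mathbb R^p$ the vector of ones, put

$$G(z_1,z_2)=\operatorname{diag}(\alpha-z_{\chi(\alpha)})_{\alpha=1}^{hp}+\frac1{2p}\,I_h\otimes\mathbf 1\mathbf 1^T .$$

Let $E$ consist of the pairs $(\alpha,\beta)$ in a common block with $\chi(\alpha)=1$ and $\chi(\beta)=2$. Then $|E|=h\lfloor p^2/4\rfloor$, which gives (iii).

At such a pair, the diagonal term vanishes at $\alpha$ and $\beta$ and has nonzero integer entries elsewhere. The second term has norm $1/2$, so the blocks not containing $\alpha$ are nonsingular. In the remaining block, row $\alpha$ forces the entries of a null vector to sum to zero. The other rows then force all entries outside $\{\alpha,\beta\}$ to vanish. Thus (i) holds with $g_e=(\mathbf e_\alpha-\mathbf e_\beta)/\sqrt2$. Evaluating the forms on the matrices $\mathbf e_\alpha\mathbf e_\beta^T+\mathbf e_\beta\mathbf e_\alpha^T$ gives (ii).

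In the next proof, the two single selectors choose an element of $E$. The first bank chooses a coordinate direction of the grid, and the second bank chooses a position along that direction.

**Theorem 6.2.** *If a nonzero $f\in\mathcal P_L$ vanishes at all critical parameters, then*

$$L\ge\tfrac15\,hp^2k\,(\log_3(\Delta-1)-1).$$

*Proof.* Let $y^*$ be the point at which all selectors have their base parameters and $Y(z)=G(z_1,z_2)$. In particular, $Y_j^*=0$ for $j>2$.

Let $f_0(\dot y)$ be the lowest nonzero homogeneous part of $f(y^*+\dot y)$. It is a limit of scalar multiples of $f(y^*+t\dot y)$ as $t\to0$, so $f_0\in\mathcal P_L$. If $f$ vanishes on a smooth hypersurface through $y^*$, then $f_0$ vanishes on its tangent hyperplane.

Choose $e=(\alpha,\beta)\in E$ and $z',z''\in\mathcal Z$. The base roots $(\alpha,\beta,z',z'')$ continue to an analytic vector of roots $z(y)$ near $y^*$. By (i), the zero eigenvalue of $G(e)$ continues to an analytic eigenvalue $\mu(y)$ of $Y(z(y))$. Every zero of $\mu$ is critical.

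Put $\xi_{e,j}(\dot y)=g_e^T\dot Y_jg_e$. The differential of $\mu$ at $y^*$ is

$$c_e(\dot y)+\sum_{j\in J'}z'_j\,\xi_{e,j}(\dot y)+\sum_{j\in J''}z''_j\,\xi_{e,j}(\dot y), \tag{6.1}$$

where

$$c_e=g_e^T\big(\dot Y_0+\alpha\dot Y_1+\beta\dot Y_2+\dot z_1Y_1^*+\dot z_2Y_2^*\big)g_e .$$

The derivatives $\dot z_1,\dot z_2$ depend only on $e$ and on the variations of the first two selector parameters. Thus $c_e$ does not depend on $z'$, on $z''$, or on the $\dot Y_j$ with $j>2$.

The form (6.1) is nonzero because of its term in $\dot Y_0$. Hence $\{\mu=0\}$ is smooth at $y^*$, and $f_0$ vanishes on the kernel of (6.1) for every choice of $e,z',z''$.

By (ii), the forms $\xi_{e,j}$ are independent. One can therefore choose $\dot y^0$ such that $f_0(\dot y^0)\ne0$ and such that, for each $e$, the last sum in (6.1) takes $\Delta$ distinct values at $\dot y^0$ as $z''$ ranges over $\mathcal Z$. Indeed, these conditions exclude only finitely many proper algebraic subsets.

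Again by (ii), there is a subspace $U$ of dimension $D=|E|k$ in which only the $\dot Y_j$ with $j\in J'$ vary, and on which the $\xi_{e,j}$ with $j\in J'$ are coordinates. Choose a basis $v^1,\dots,v^k$ of $\mathbb R^k$ inside $\mathcal Z$. The functions

$$x_{e,i}=\sum_{j\in J'}v^i_j\,\xi_{e,j},\qquad e\in E,\quad1\le i\le k,$$

are affine coordinates on $\dot y^0+U$.

On this affine space, $f_0$ is not identically zero, and the first and last terms of (6.1) are constant. Taking $z'=v^i$ and letting $z''$ vary shows that $f_0$ vanishes on $\Delta$ distinct hyperplanes $x_{e,i}=\text{constant}$. Lemma 6.1 and (iii) complete the proof. ∎

## 7. Complexity of the decision problem.

It remains to choose the dimensions of the test pencil.

**Theorem 7.1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge0$, $m\ge1$, and $4\le q\le(2n+1)m^2$, there is a $\delta>0$ such that every $\delta$-correct randomized tree has height at least*

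$$c\,q^2m^2(n+1)\log\Big(2+\frac{(n+1)m}q\Big).$$

*In particular, this bound holds for every tree that decides the feasibility of* (2.1) *exactly. It also holds for the unit circle, imaginary axis, and Chebyshev formulations.*

*Proof.* All constants $c_i$ below are positive and absolute. One may assume that $(n+1)m$ exceeds a suitable absolute constant. Only finitely many triples $(n,m,q)$ are thereby excluded, and for these a height of at least one is necessary when $\delta$ is small.

If $n\ge4$, take $h=\lfloor(n+1)/5\rfloor$ and $p=m$. Otherwise take $h=1$ and $p=\lfloor m/5\rfloor$. Then (4.1) holds, and

$$N=hp\ge\frac{(n+1)m}{36},\qquad hp^2\ge\frac{(n+1)m^2}{324}\ge\frac q{648}. \tag{7.1}$$

Let $K=\lfloor q/2\rfloor-1$, so that $q/5\le K\le q/2$ and $2K+2\le q$. Put $\lambda=\log(2+(n+1)m/q)$. Lemma 4.2 provides a bank with

$$c_1q\le k\le K,\qquad\log\Delta\ge c_2q\lambda, \tag{7.2}$$

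as the following three cases show.

- If $K\le N/4$, use part (a). Here $N/(2K)\ge2$ and $(n+1)m/q\le36N/(2K)$, which gives (7.2).
- If $K>N/4$ and $p\ge2$, then $\lambda\le\log74$. Part (b) and (7.1) give (7.2).
- If $K>N/4$ and $p=1$, then again $\lambda\le\log74$. Use part (a) with $\lfloor N/4\rfloor$ in place of $K$, and note that $N=hp^2\ge q/648$.

Since $q\lambda\ge\log(2+(n+1)m)$, the number $\Delta$ is large. Hence $\log_3(\Delta-1)-1\ge c_3q\lambda$.

Suppose that trees of height at most $T$ exist for every $\delta>0$. Theorems 5.1 and 6.2, together with (7.1) and (7.2), give

$$T\ge\tfrac1{15}\,hp^2k\,(\log_3(\Delta-1)-1)\ge c\,q^2m^2(n+1)\lambda .$$

Consequently, if $T$ is the largest integer strictly below the right-hand side, there is a $\delta>0$ for which no $\delta$-correct tree has height at most $T$. The other formulations follow from section 2.2. ∎

Three special cases are worth recording.

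**Corollary 7.2.** *In the model of section* 2.3, *exact feasibility requires*

(a) *$\Omega(n^3)$ operations for one scalar Hankel or Hermitian Toeplitz inequality of order $n+1$ in $n$ variables;*

(b) *$\Omega(q^2m^2)$ operations for a real symmetric matrix inequality of order $m$ in $q$ variables, where $4\le q\le m^2$;*

(c) *$\Omega\big(m^2(n+1)\log((n+1)m)\big)$ operations for* (2.1) *with four variables, where $(2n+1)m^2\ge4$.*

In (a), the input consists of $\Theta(n^2)$ numbers. In (b) with $q=\lfloor m^2/4\rfloor$, it consists of $\Theta(m^4)$ numbers and the bound is $\Omega(m^6)$. Both bounds are the power $3/2$ of the input size.

## 8. Conclusion.

For $4\le q\le(2n+1)m^2$, the term $q^2m^2n$ in the operation count of [8] is a lower bound for every exact method based on rational operations and comparisons. When also $q\ge m\log^2n$, no such method can be asymptotically cheaper than one Newton step as counted in (1.1).

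This cost is not explained by linear algebra. For $m=1$ and $q=n$, the Hessian can be assembled and inverted by fast matrix multiplication [6], which lowers the estimate of [8] to $O(n^{2.88}\log\frac1\epsilon)$. An exact decision nevertheless requires $\Omega(n^3)$ operations. For the same reason, Theorem 7.1 should not be expected to hold at moderate accuracy.

Several questions remain open. The margin $\delta$ is obtained by compactness and is not estimated. The proof does not cover root extraction or $q\le3$. Finally, the bound is not claimed to be attained, since the general exact algorithm of [13] has exponential cost when $q$ grows with the matrix order.

## REFERENCES

[1] M. Ben-Or, *Lower bounds for algebraic computation trees*, in Proc. 15th ACM Symposium on Theory of Computing, 1983, pp. 80–86.

[2] T. Brysiewicz and F. Gesmundo, *The degree of Stiefel manifolds*, Enumer. Combin. Appl., 1 (2021).

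[3] P. Bürgisser, *The complexity of factors of multivariate polynomials*, Found. Comput. Math., 4 (2004), pp. 369–396.

[4] P. Bürgisser, M. Karpinski, and T. Lickteig, *On randomized semi-algebraic test complexity*, J. Complexity, 9 (1993), pp. 231–251.

[5] P. Bürgisser and T. Lickteig, *Test complexity of generic polynomials*, J. Complexity, 8 (1992), pp. 203–215.

[6] D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput., 9 (1990), pp. 251–280.

[7] A. Gabrielov and N. Vorobjov, *On topological lower bounds for algebraic computation trees*, Found. Comput. Math., 17 (2017), pp. 61–72.

[8] Y. Genin, Y. Hachez, Yu. Nesterov, and P. Van Dooren, *Optimization problems over positive pseudopolynomial matrices*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 57–79.

[9] D. Grigoriev, *Complexity lower bounds for randomized computation trees over zero characteristic fields*, Comput. Complexity, 8 (1999), pp. 316–329.

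[10] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc., 15 (1964), pp. 275–280.

[11] Yu. Nesterov, *Squared functional systems and optimization problems*, in High Performance Optimization, Kluwer, Dordrecht, 2000, pp. 405–440.

[12] J. Nie, K. Ranestad, and B. Sturmfels, *The algebraic degree of semidefinite programming*, Math. Program., 122 (2010), pp. 379–405.

[13] L. Porkolab and L. Khachiyan, *On the complexity of semidefinite programs*, J. Global Optim., 10 (1997), pp. 351–365.

[14] M. V. Ramana, *An exact duality theory for semidefinite programming and its complexity implications*, Math. Program., 77 (1997), pp. 129–162.

[15] S. P. Tarasov and M. N. Vyalyi, *Semidefinite programming and arithmetic circuit evaluation*, Discrete Appl. Math., 156 (2008), pp. 2070–2078.
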